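\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\Et}{\mathcal E_{\rm test}}
\newcommand{\Es}{\mathcal E_{\rm score}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Ambient or Intrinsic Dimension? Sharp Sample Complexity for\\
Diffusion Models with Random Features Score on Linear Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how well denoising score matching with a
random features neural network can learn Gaussian data on a $D$-dimensional
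linear manifold in $\R^d$. When all dimensions are proportional, George and
Macris observed that the sample complexity of this model is linear in $D$. We
let $D$ and the sample size $n\ge D$ grow as arbitrary powers of $d$. For ReLU
features at diffusion time $t$, we prove that the smallest test error over all
polynomial widths and all ridge penalties is of order
$\min\{1,\,D/d+D/(n\sqrt t)\}$. The linear law is therefore correct, and
optimal, for a fixed error per ambient coordinate. However, the exact score has
test error of order $D/d$, and coming within a constant factor of it takes order
$d/\sqrt t$ samples, regardless of $D$. The regularizer is responsible. With the
same features and $D=d^\alpha$, $1/2<\alpha<1$, the sample complexity is of order
$\sqrt{dD/t}\,\log d$ for optimally stopped gradient flow, and of order $D$ for a
spectral cutoff.
\end{abstract}

\section{Introduction}
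\subsection{Generative modelling}
A diffusion model turns noise into data by following the \emph{score}, the
gradient of the log-density of the noised data. The score is fitted to $n$
samples by denoising score matching (DSM) \citep{vincent}. If the data occupy a
manifold of dimension $D$ in $\R^d$, one hopes that the required $n$ is governed
by $D$.

The simplest test of this hope is Gaussian data on a linear subspace. The score
is then a linear map, and the sample covariance recovers it from $O(D)$ samples.
We ask whether a generic non-linear network trained by DSM does as well.

\subsection{Context of This Work}
\citet{gm} computed the learning curves of a random features neural network
(RFNN) trained by ridge-penalized DSM on hidden manifold data. They work in the
limit where $D$, $n$ and the width $p$ are proportional to $d$. For linear
manifolds they evaluate their formulas numerically, and find that the sample size
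needed for a fixed score error grows about linearly with $D$. They compare their
test errors with that of the exact score.

These errors are normalized by $d$, so the test error of the exact score is about
$D/d$. When $D\ll d$, a fixed tolerance is much larger than this baseline.
\emph{We ask whether some choice of width and penalty brings the RFNN within a
constant factor of the baseline with $O(D)$ samples. We prove that no polynomial
choice does, and we identify what has to be changed.}

\subsection{Our Contributions}
We use the data model, network and loss of \citet{gm}, with the ReLU activation
of their figures. We allow $D$, $n$ and $p$ to be arbitrary powers of $d$, and we
assume no Gaussian equivalence. The results are governed by one parameter
$r\asymp\min\{1,D/(n\sqrt t)\}$.
\begin{enumerate}
\item The best test error of the ridge estimator is of order $D/d+r$
(Theorem~\ref{thm:ridge}). The lower bound covers every polynomial width and
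every penalty, including zero. Reaching the baseline takes order $d/\sqrt t$
samples.
\item For optimally stopped gradient flow, $r$ is replaced by $r^2\log^2(e/r)$
(Theorem~\ref{thm:flow}). This is a polynomial gain, but the sample complexity
still grows with $d$.
\item A spectral cutoff applied to the same features reaches the baseline with
$O(D)$ samples when $\sqrt{d/t}\ll D\ll d$ (Theorem~\ref{thm:cut}).
\item At infinite width, predicting the clean data instead of the noise improves
the ridge rate from $r$ to $r^2$. No intermediate skip connection does better
(Theorem~\ref{thm:skip}).
\end{enumerate}
For penalties that are not extremely small, the first two lower bounds extend to
all non-affine Lipschitz activations with a non-zero linear component
(Proposition~\ref{prop:gen}).

\subsection{Related Works}
Precise asymptotics for RFNN scores in the proportional regime appear in
\citet{gvm}, \citet{bonnaire} and \citet{gm}. \citet{gm2} add a skip connection
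and a rank constraint. \citet{farghly} show that overfitting in DSM is generally
not benign. \citet{chen} obtain rates governed by the intrinsic dimension, using
an encoder--decoder architecture adapted to subspace data.

Two works on kernels are closest to ours. \citet{lv} analyze gradient flow and
ridge for $n\asymp d$. They show that the learned score is a linear map plus
bumps around the training points, and that the bumps drive the linear map towards
the score of pure noise. Our trial function follows this picture. \citet{urfin}
identify a memorization bulk in the spectrum of the kernel, for data with bounded
covariance, and propose truncating it. Both works find ridge and early stopping
to behave alike. In our setting the covariance has norm of order $d/D$, which may
diverge, and $n$ may be far below $d$. Ridge, early stopping and truncation then
have sample complexities that differ by powers of $d$.

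In supervised regression, the saturation of ridge is classical \citep{bauer}.
\citet{dhillon}, \citet{wu} and \citet{kim} prove risk comparisons among ridge,
gradient descent and principal component regression, with the ordering that we
also find. Their results concern independent input--label pairs, and do not cover
the noise-averaged DSM loss. The advantage of predicting clean data was stressed
by \citet{lihe}, and is analyzed in terms of network width by \citet{kang}. The
separation in Theorem~\ref{thm:skip} is in sample size and holds at infinite
width.

\section{Preliminaries}
\paragraph{Diffusion Models}
At time $t$, the Ornstein--Uhlenbeck process maps $x\sim P_0$ to
$y=ax+\sqrt h\,z$, where $z\sim\mathcal N(0,I_d)$, $a=e^{-t}$ and $h=1-e^{-2t}$.
Let $P_t$ be the law of $y$. We describe a score $s$ by the noise predictor
$f=-\sqrt h\,s$. The exact score $\nabla\log P_t$ corresponds to
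$f^*(y)=\E[z\mid y]$. We write $\E$ for the expectation over a fresh pair $(x,z)$.
We write $\hE$ when $x$ is instead drawn uniformly from the training set
$x_1,\dots,x_n$.

\paragraph{Score model: Random Features Neural Network}
Let $w_1,\dots,w_p$ be i.i.d.\ $\mathcal N(0,I_d)$, and let $\pi$ be their
empirical law. For $p=\infty$, let $\pi=\mathcal N(0,I_d)$. Put $\cH=L^2(\pi)$. A
readout $B\in\cH^d$ defines
\[
f_B(y)=\int B(w)\,\varrho(w\cdot y/\sqrt d)\,\pi(dw),
\]
and we use the same notation for scalar readouts $b\in\cH$. Euclidean norms are
written $|\cdot|$, and norms in $\cH$ or $\cH^d$ are written $\|\cdot\|$. The
penalized DSM loss is
\begin{equation}\label{eq:loss}
\frac1d\Big(\hE|f_B(y)-z|^2+\gamma\|B\|^2\Big).
\end{equation}
This is the loss of \citet{gm}. Their penalty is $\lambda=p\gamma$, and the
$j$-th column of their matrix $A$ is $-B(w_j)/\sqrt{hp}$.

\paragraph{Data Model: Linear Hidden Manifold}
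The matrix $M\in\R^{d\times D}$ has i.i.d.\ standard Gaussian entries, and
$x=M\xi/\sqrt D$ with $\xi\sim\mathcal N(0,I_D)$. Each coordinate of $x$ thus has
variance about one. Let $\Pi$ be the orthogonal projection onto the range of $M$,
and put
\[
\Pi^\perp=I-\Pi,\qquad \psi_D=D/d,\qquad \Sigma=a^2MM^T/D+hI .
\]
Then $f^*(y)=\sqrt h\,\Sigma^{-1}y$.

\section{Main Results}
We consider one diffusion time, with its own network. Let $\phi(y)\in\cH$ be the
function $w\mapsto\varrho(w\cdot y/\sqrt d)$, and define
\[
U=\hE[\phi(y)\otimes\phi(y)],\qquad V=\hE[\phi(y)z]\in\cH^d .
\]
All our estimators have the form $\hat f=f_{\hat B}$, where
\[
\hat B=g(U)V,\qquad g(\ell)=\frac{1-\Psi(\ell/\gamma)}{\ell}.
\]
There are three choices of $\Psi$.
\begin{itemize}
\item \emph{Ridge}: $\Psi(v)=1/(1+v)$. This gives the minimizer of
\eqref{eq:loss}.
\item \emph{Gradient flow}: $\Psi(v)=e^{-v}$. This gives the solution of
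$\dot B=V-UB$, $B(0)=0$, at training time $1/\gamma$.
\item \emph{Spectral cutoff}: $\Psi(v)=\min\{1,(2-v)_+\}$. Modes below $\gamma$
are discarded, and modes above $2\gamma$ are fitted exactly.
\end{itemize}
For $\gamma=0$ and $p<\infty$ we set $g(\ell)=1/\ell$.

\begin{assumption}\label{ass}
The activation is $\varrho(v)=\mu_1v+\bar\mu(|v|-\sqrt{2/\pi})$ with
$\mu_1,\bar\mu\ne0$. For a fixed $K\ge4$,
\[
d^{1/K}\le D\le d/2,\qquad D\le n\le d^K,\qquad D^{-1/2}\le t\le1 .
\]
\end{assumption}

This covers the centered and normalized ReLU, and its leaky versions. Note that
$h\asymp t$. We call $(p,\gamma)$ \emph{admissible} if $\gamma+1/p\ge d^{-K}$.
For $p\le d^K$, every $\gamma\ge0$ is admissible.

Fix $\eta\in(0,1)$. Each result below holds under Assumption~\ref{ass}, for all
large $d$ and each given $p$, with probability at least $1-\eta$ over $M$, the
samples and the weights. The constants $c,C,C_0>0$ and the threshold on $d$ depend
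only on $K$, $\eta$ and $\varrho$.

\subsection{Evaluation Metrics: Test and Score Errors}
Following \citet{gm}, let
\[
\Et=\tfrac1d\E|\hat f-z|^2,\qquad \Et^*=\tfrac1d\E|f^*-z|^2,\qquad
\Es=\tfrac1{hd}\E|\hat f-f^*|^2 .
\]
Orthogonality gives $\Et=\Et^*+h\Es$, and $c\psi_D\le\Et^*\le\psi_D$
(Appendix~\ref{app:tools}). Define
\[
r=\min\Big\{1,\frac{D}{n\sqrt h}\Big\},\qquad L=\log(e/r).
\]

\subsection{Test and Score Errors for the Ridge Estimator}
\begin{theorem}\label{thm:ridge}
Consider the ridge estimator.
\begin{enumerate}
\item[(a)] For any $1\le p\le\infty$, simultaneously for all admissible $\gamma$,
\[
h\Es\ge cr-Ch\psi_D^2 .
\]
\item[(b)] If $n\sqrt h\ge D$, $p\ge d^{3K+6}$ and $\gamma=h\sqrt r/d$, then
$h\Es\le C(r+h\psi_D^2)$.
\end{enumerate}
\end{theorem}

The zero predictor, obtained as $\gamma\to\infty$, has test error one. Hence the
best test error of the ridge estimator is of order
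\[
\min\Big\{1,\ \frac Dd+\frac D{n\sqrt t}\Big\}.
\]
Since (a) is uniform in $\gamma$, it also applies to a penalty chosen with
knowledge of the test error.

\paragraph{Proof Outline}
Put $u=(\gamma+1/p)d/h$. In the directions normal to the manifold, the network
has to represent $\Pi^\perp y/\sqrt h$. This map has squared readout norm of order
$d/h$ per direction, so regularization causes an error of order at least
$\min\{1,u^2\}$.

In the tangent directions, the network can fit the training noise by taking
$\Pi y/\sqrt h$ and subtracting one bump for each sample. This costs a squared
norm of order $nd/h$ and lowers $\hE|f-z|^2$ by about $D$. It follows that the
tangent part of the estimator has training correlation at least of order
$D\min\{1,D/(nu)\}$ with the noise. The main step is to show that half of this
correlation survives on fresh data. There, the tangent noise is almost
unpredictable, so only a very large function can correlate with it. The resulting
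error is at least of order $\min\{1,r^2/u^2\}$. The two errors balance at
$u=\sqrt r$. The proof is in Appendix~\ref{app:main}.

\subsection{Early Stopping and Spectral Cutoff}
\begin{theorem}\label{thm:flow}
Consider gradient flow.
\begin{enumerate}
\item[(a)] For any $1\le p\le\infty$, simultaneously for all admissible $\gamma$,
\[
h\Es\ge cr^2L^2-Ch\psi_D^2 .
\]
\item[(b)] If $n\sqrt h\ge D$, $p\ge d^{3K+6}$ and $\gamma=\mu_1^2h/(2dL)$, then
$h\Es\le C(r^2L^2+h\psi_D^2+1/n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cut}
There is $C_0$ such that, if $\min\{n,d\}\ge C_0D$ and $p\ge d^{3K+6}$, the
spectral cutoff with $\gamma=\mu_1^2h/(4d)$ satisfies
\[
h\Es\le C\Big(h\psi_D^2+\frac1{nh}\Big).
\]
\end{theorem}

The threshold in Theorem~\ref{thm:cut} depends on neither $D$ nor $n$.

\subsection{Skip Connections and Other Activations}
For $\tau\in[0,1]$, consider the predictor $\tau y/\sqrt h+f_B(y)$, trained by
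\[
\hat B=g(U)\,\hE[\phi(y)(z-\tau y/\sqrt h)].
\]
The value $\tau=0$ is the model above. The value $\tau=h$ adds $-y$ to the score,
as in \citet{gm2}. For $\tau=1$ the target is $-ax/\sqrt h$, so the network
predicts the clean data.

\begin{theorem}\label{thm:skip}
Let $p=\infty$.
\begin{enumerate}
\item[(a)] For ridge and for gradient flow, all $\tau\in[0,1]$ and all admissible
$\gamma$, we have $h\Es\ge cr^2-Ch\psi_D^2$. Moreover,
Theorems~\ref{thm:ridge}(a) and~\ref{thm:flow}(a) hold with $c(1-\tau)^2$ in place
of $c$.
\item[(b)] If $n\sqrt h\ge D$, ridge with $\tau=1$ and $\gamma=h/d$ satisfies
$h\Es\le C(r^2+h\psi_D^2)$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:gen}
Replace the activation in Assumption~\ref{ass} by any non-affine Lipschitz
$\varrho$ with $\mu_1=\E[Z\varrho(Z)]\neq0$, where $Z\sim\mathcal N(0,1)$. Then
Theorems~\ref{thm:ridge}(a) and~\ref{thm:flow}(a) hold for all admissible
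$(p,\gamma)$ such that
\[
\gamma\ge C_0\Big(\frac1{pD}+\frac h{nd}\Big).
\]
\end{proposition}

This condition holds for every fixed $\lambda=p\gamma>0$ and every $p=o(nd)$. In
particular, it holds in the proportional regime.

\subsection{Discussion}
\paragraph{Sample complexity}
\citet{gm} use the criterion $h^2\Es\le\epsilon$. For
$Ch^2\psi_D^2\le\epsilon\le ch$, Theorem~\ref{thm:ridge} shows that the tuned
estimator meets it at $n\asymp D\sqrt h/\epsilon$. This proves their linear law
for the tuned estimator, and shows that it cannot be improved.

Now ask instead for $\Et\le2\Et^*$ with probability at least $3/4$. Fix $t$, and
let $D=\lfloor d^\alpha\rfloor$ with $0<\alpha<1$. The terms $h\psi_D^2$ are
negligible compared with $\Et^*$. Our theorems then give the following orders for
the smallest sufficient $n\ge D$, with constants independent of $t$.
\begin{center}
\begin{tabular}{lll}
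Estimator & Sample complexity & Upper bound proved for\\ \hline
Ridge & $d/\sqrt t$ & all $\alpha$\\
Gradient flow & $\sqrt{dD/t}\,\log d$ & $\alpha\ge1/3$\\
Ridge, clean data prediction, $p=\infty$ & $\sqrt{dD/t}$ & all $\alpha$\\
Spectral cutoff & $D$ & $\alpha>1/2$
\end{tabular}
\end{center}
The lower bounds hold for all $\alpha$. For comparison, let $\hat\Sigma$ be
$\Sigma$ with the covariance of $x$ replaced by the sample covariance. If
$n\ge2D$, the linear score $-\hat\Sigma^{-1}y$ is exact in the normal directions
and has $h\Es\le Ch\psi_D^2$.

\paragraph{Why the regularizers differ}
The proofs suggest a simple picture. The normal directions correspond to
eigenvalues of $U$ of order $h/d$, and these must be fitted. The modes that fit
the tangent training noise lie lower by a factor $D/n$. Fitting a fraction
$\delta$ of those modes costs $\delta^2/h$ in test error. Ridge and gradient flow
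both fit a fraction of order $\ell/\gamma$ of a mode with eigenvalue
$\ell\ll\gamma$. For them, the gap between the two groups must therefore grow
polynomially with $d/D$. A constant gap is enough for the cutoff.

\paragraph{Sampling guarantees}
The usual bound on the Kullback--Leibler error of the sampler contains the term
$d\int\Es\,dt$ \citep{song}. Let $D=o(d)$, fix $t_0\le1/2$, and suppose that
$D\le n\sqrt{t_0}\le d$. By Theorem~\ref{thm:ridge}, the interval $[t_0,2t_0]$
contributes at least $c\,dD/(n\sqrt{t_0})$ to its expectation, even if width and
penalty are tuned at each time. This limits the guarantee obtainable from the
score error. It is not a lower bound on the divergence of the generated law.

\section{Conclusion and Future Work}
On a linear manifold, the ridge-trained RFNN attains a fixed error per coordinate
with order $D$ samples, but needs order $d$ samples to compete with the exact
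score. Early stopping and clean data prediction reduce this to about $\sqrt{dD}$,
and a spectral cutoff reduces it to $D$.

We have not determined the sample complexity of gradient flow for $D\ll d^{1/3}$,
or of the cutoff for $D\le\sqrt d$. The width in our upper bounds is polynomial
but has not been optimized. It would also be interesting to know whether training
the first layer removes the dependence on $d$.

\appendix
\section{Estimates for the RFNN Score}\label{app:tools}
\subsection{Notation and Basic Bounds}
The proofs intersect a fixed number of events, none of which depends on $\gamma$
or $\tau$. Each has probability $1-o(1)$, or comes from Markov's inequality with a
large constant. We choose these constants so that the total failure probability
is at most $\eta$.

Write $m_i=ax_i$ and $\omega_i=x_i/|x_i|$. We call the law of $m_i+\sqrt hz$
\emph{cloud $i$} and denote its expectation by $\E_i$, so that
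$\hE=\frac1n\sum_i\E_i$. Let $\hat L^2$ be the corresponding $L^2$ space of
functions of $(i,z)$. Define $\Phi:\cH\to\hat L^2$ by $\Phi b=f_b$. A subscript
$e$ denotes the component along a unit vector $e$. Then $U=\Phi^*\Phi$ and
$V_e=\Phi^*z_e$. The projections $\Pi,\Pi^\perp$ act on the output of a readout,
and commute with functions of $U$. We set
\[
\bar\gamma=\gamma+\frac1p,\qquad u=\frac{\bar\gamma d}h,\qquad
N=\frac{nd}h,\qquad \ell_*=\frac{\mu_1^2h}d .
\]
Note that $N\bar\gamma=nu$. Fix an even integer $k\ge9K^2$, so that
$D^{-k/3}\le d^{-3K}$.

Let $H_j$ be the orthonormal Hermite polynomials, and let
$\mu_j=\E[\varrho(Z)H_j(Z)]$. Two integrations by parts show that $\mu_j$ is a
non-zero multiple of $H_{j-2}(0)$ for $j\ge2$. Thus $\mu_j\ne0$ for all even
$j\geq2$. We use three standard facts \citep{janson}.
\begin{itemize}
\item Mehler's formula: $\E H_j(Z)H_l(Z')=\delta_{jl}\rho^j$ for jointly Gaussian
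standard variables with correlation $\rho$.
\item Hypercontractivity: on Gaussian polynomials of bounded degree, the $L^1$,
$L^2$ and $L^4$ norms are equivalent, uniformly in the dimension.
\item The Poincar\'e inequality: $\operatorname{Var}F(z)\le\E|\nabla F(z)|^2$.
\end{itemize}

By standard concentration bounds \citep{ver}, with probability $1-o(1)$ the
non-zero eigenvalues of $MM^T/D$ lie in $[cd/D,Cd/D]$ and sum to $(1+o(1))d$.
Next, let $v,v'$ be independent $\mathcal N(0,S)$ vectors, where
$\tr S=(1+o(1))d$ and $\|S\|_{\rm op}\le Cd/D$. Outside an event of probability
$Ce^{-cD^{1/3}}$,
\begin{equation}\label{eq:geom}
|v|^2=(1+o(1))d,\qquad |v\cdot v'|\le D^{-1/3}|v||v'| .
\end{equation}
By a union bound, \eqref{eq:geom} holds for all pairs of distinct samples. If
$p\le2d^K$, it also holds for all pairs $(w_j,w_l)$ and
$(\Sigma^{1/2}w_j,\Sigma^{1/2}w_l)$ with $j\ne l$.

The eigenvalue bounds give
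$\Et^*=\frac1d\tr(I-h\Sigma^{-1})\in[c\psi_D,\psi_D]$, and
\begin{equation}\label{eq:fstar}
\Pi^\perp f^*=\Pi^\perp z,\qquad
\E|\Pi f^*|^2=h\tr(\Pi\Sigma^{-1})\le ChD^2/d .
\end{equation}
We split $h\Es=\cX_\parallel+\cX_\perp$, where
\[
\cX_\parallel=\tfrac1d\E|\Pi(\hat f-f^*)|^2,\qquad
\cX_\perp=\tfrac1d\E|\Pi^\perp(\hat f-z)|^2 .
\]
Any predictor satisfies $\E[\hat f\cdot\Pi z]=\E[\Pi\hat f\cdot\Pi f^*]$. Hence
Cauchy--Schwarz and \eqref{eq:fstar} give
\begin{equation}\label{eq:par}
\frac{c\,(\E[\hat f\cdot\Pi z])^2}{hD^2}-Ch\psi_D^2\ \le\ \cX_\parallel\ \le\
\frac2d\E|\Pi\hat f|^2+Ch\psi_D^2 .
\end{equation}

Let $\tilde V=\E[\phi(y)z]$ and $\Delta=V-\tilde V$. Gaussian integration by parts
gives
\[
V(w)=\sqrt{h/d}\;w\;\hE\varrho'(w\cdot y/\sqrt d),\qquad
\tilde V(w)=\mu_1\sqrt{h/d}\;w .
\]
Given $M$ and $w$, the factor $\hE\varrho'$ is an average of $n$ independent
bounded variables with mean $\mu_1$. By Markov's inequality,
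\begin{equation}\label{eq:V}
\|V\|^2+\|\tilde V\|^2\le Ch,\qquad \|\Delta\|^2\le\frac{Ch}n,\qquad
\|\Pi\Delta\|^2\le\frac{ChD}{nd}=\frac{CD}N .
\end{equation}

\subsection{Finite Width Acts as a Ridge}
The next lemma uses the diagonal dominance of high-degree components, as in
\citet{gmmm}.

\begin{lemma}\label{lem:width}
Let $p\le2d^K$. For all $b\in\cH$ and all unit vectors $e$,
\[
\E(f_b-z_e)^2\ge c\|b\|^2/p,\qquad \hE f_b^2\ge ch^{3/2}\|b\|^2/p .
\]
\end{lemma}
\begin{proof}
Let $Z_1,\dots,Z_p$ be jointly Gaussian standard variables whose correlations are
at most $D^{-1/3}$ in modulus. Since $pD^{-k/3}\le1/2$, Mehler's formula and
diagonal dominance give
\begin{equation}\label{eq:dd}
\E\Big(\sum_jv_jH_k(Z_j)\Big)^2\ge\frac12\sum_jv_j^2 .
\end{equation}
The Hermite component of degree $k$ of $f_b-z_e$, as a function of $(\xi,z)$, has
this form with $v_j=p^{-1}b(w_j)\mu_k|\Sigma^{1/2}w_j|/\sqrt d$. Together with
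\eqref{eq:geom}, this proves the first bound.

On cloud $i$, the component of degree $k$ of $f_b$, as a function of $z$, has the
same form with
\[
v_j=p^{-1}b(w_j)\,\bar\mu\sigma_j\,A(s_{ij}/\sigma_j),\qquad
\sigma_j=\sqrt{h/d}\,|w_j|,\qquad s_{ij}=w_j\cdot m_i/\sqrt d .
\]
Here $A(s)=\E[|s+Z|H_k(Z)]$ is continuous, and $A(0)\neq0$. Given $M$ and the
weights, the variables $(s_{ij})_{i\le n}$ are independent centered Gaussians of
variance at most $2$. So $|A(s_{ij}/\sigma_j)|\ge c$ with probability at least
$c\sqrt h$. We have $n\sqrt h\ge cD^{3/4}$. Chernoff's inequality and a union
bound therefore show that, for every $j$, this happens for at least $cn\sqrt h$
indices $i$. Averaging \eqref{eq:dd} over $i$ proves the second bound.
\end{proof}

\subsection{A Readout That Fits the Training Noise}
Up to an additive constant, our networks are positively homogeneous, so they
cannot fit $\Pi z$ exactly. To handle very small penalties, we approximate the
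best possible fit $F$ to high accuracy. In this subsection $p=\infty$, and
$\mathbf 1_i\in\hat L^2$ is the indicator of the index $i$.

\begin{lemma}\label{lem:bump}
There are $F\in(\hat L^2)^d$ and a polynomial map
$B_0:\R^d\to\operatorname{range}\Pi$ of degree at most $3k$, depending only on $M$
and the samples, with the following properties.
\begin{enumerate}
\item[(i)] $\hE|F-\Pi z|^2\le C$, and
$\hE[(F-\Pi z)\varrho(w\cdot y/\sqrt d)]=0$ for every $w$.
\item[(ii)] $\|B_0\|^2\le CN$ and $\hE|f_{B_0}-F|^2\le d^{-K}$.
\item[(iii)] $B_0(w)-\sqrt{d/h}\,\Pi w/\mu_1$ is even in $w$.
\end{enumerate}
Moreover, there is an $n$-dimensional space of functions $b$ of $\Pi w$ on which
$\hE f_b^2\ge c\|b\|^2/n$.
\end{lemma}
\begin{proof}
\textbf{Step 1: the best fit.} Write $y=R\omega$ with $R=|y|$, and let
\[
\Theta_i(y)=R\,\frac{\E_i[R\mid\omega]}{\E_i[R^2\mid\omega]} .
\]
On cloud $i$, this is the orthogonal projection of the constant $1$ onto the
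functions of the form $R\,G(\omega)$. Comparison with the function
$m_i\cdot y/|m_i|^2$ gives
\[
0<\epsilon_i:=\E_i(1-\Theta_i)=\E_i(1-\Theta_i)^2\le h/|m_i|^2 .
\]
Let $\bar m=\sum_i\epsilon_im_i/\sum_i\epsilon_i$, so that $|\bar m|\le C\sqrt d$.
On cloud $i$, define
\begin{equation}\label{eq:F}
F=\Pi z+\frac{(m_i-\bar m)(1-\Theta_i)}{\sqrt h}
=\frac{\Pi y-\bar m-(m_i-\bar m)\Theta_i}{\sqrt h}.
\end{equation}
Then $\hE|F-\Pi z|^2\le C$. The difference $F-\Pi z$ is orthogonal to all
functions $R\,G(\omega)$. By the choice of $\bar m$, it is also orthogonal to
constants. This proves (i).

\textbf{Step 2: regularity.} On cloud $i$ and given $\omega$, the radius has
density proportional to $R^{d-1}e^{-(R-m_i\cdot\omega)^2/2h}$. Hence
$\Theta_i=(R/\sqrt d)\,Q_i(\omega_i\cdot\omega)$, where
\[
Q_i(\rho)=\sqrt d\,\frac{J_d(|m_i|\rho)}{J_{d+1}(|m_i|\rho)},\qquad
J_j(\zeta)=\int_0^\infty R^je^{-(R-\zeta)^2/2h}\,dR .
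\]
Let $\rho_i=|m_i|/\sqrt{|m_i|^2+hd}\in[c,1]$. We claim that $Q_i$ is analytic and
bounded by $C$ on the complex disc $|\rho-\rho_i|\le\rho_i/2$.

On this disc, $\zeta=|m_i|\rho$ satisfies $\Re\zeta\ge c\sqrt d$ and
$\Re(\zeta^2)\ge0$. Thus $\Re((R+\zeta)^2)\ge R^2$ for $R\ge0$, and
\[
|J_0|=\Big|\sqrt{2\pi h}-\int_0^\infty e^{-(R+\zeta)^2/2h}dR\Big|
\ge\sqrt{\pi h/2}.
\]
Integration by parts gives
\[
J_1=\zeta J_0+he^{-\zeta^2/2h},\qquad J_{j+1}=\zeta J_j+hjJ_{j-1}\quad(j\ge1).
\]
The first identity yields $|J_1/J_0-\zeta|\le1$, so $\Re(J_1/J_0)>0$. Inversion
preserves the right half-plane. The second identity therefore yields
$\Re(J_{j+1}/J_j)\ge\Re\zeta$ for all $j\ge1$, by induction. Hence
$|Q_i|\le\sqrt d/\Re\zeta\le C$, as claimed.

\textbf{Step 3: bumps.} Let $Q$ be either $Q_i$ or the constant $1$. Let $T$ be
the Taylor polynomial of degree $k-1$ of $s\mapsto s^{-k/2}Q(\sqrt s)$ at
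$\rho_i^2$. Put $P(\rho)=\rho^kT(\rho^2)=\sum_jP_j\rho^j$. Only even
$j\in[k,3k]$ occur. By Step 2 and Cauchy's estimates, $|P_j|\le C$ and
\[
|P(\rho)-Q(\rho)|\le C|\rho-\rho_i|^k\qquad\text{for real $\rho$ with }
|\rho-\rho_i|\le\rho_i/4 .
\]
By Mehler's formula, the readout $\beta(w)=\sum_jP_jH_j(w\cdot\omega_i)/\mu_j$
satisfies
\[
f_\beta(y)=(R/\sqrt d)\,P(\omega_i\cdot\omega).
\]
On cloud $i$ we have $|\omega_i\cdot\omega-\rho_i|\le CD^{-1/3}$, and on any other
cloud we have $|\omega_i\cdot\omega|\le CD^{-1/3}$, except with probability
$Ce^{-cD^{1/3}}$. The exceptional events contribute negligibly in $L^2$. Indeed,
they depend only on $\omega$, we have $\E_i[\Theta_i^2\mid\omega]\le1$, and
$R/\sqrt d$ has a bounded fourth moment.

Write $\beta_i$ and $\beta_i'$ for the readouts obtained from $Q=Q_i$ and $Q=1$.
We have shown that
\begin{equation}\label{eq:bumps}
\|f_{\beta_i}-\mathbf 1_i\Theta_i\|_{\hat L^2}
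+\|f_{\beta'_i}-\mathbf 1_iR/\sqrt d\|_{\hat L^2}\le CD^{-k/3}\le Cd^{-3K}.
\end{equation}
For $j\ge k$, the matrix $((\omega_i\cdot\omega_l)^j)_{i,l}$ has norm at most
$1+nD^{-k/3}\le2$. So, for scalar or vector coefficients $v_i$,
\begin{equation}\label{eq:gram}
\Big\|\sum_iv_i\beta_i\Big\|^2+\Big\|\sum_iv_i\beta_i'\Big\|^2
\le C\sum_i|v_i|^2 .
\end{equation}

\textbf{Step 4: assembly.} The readout $w\mapsto\sqrt d\,\Pi w/\mu_1$ represents
$\Pi y$. The constant readout $\sqrt{\pi/2}/\bar\mu$ represents $R/\sqrt d-1$.
Hence $\beta_0=\sum_i\beta_i'-\sqrt{\pi/2}/\bar\mu$ represents the constant $1$, up
to an error $Cnd^{-3K}$ in $\hat L^2$. Define
\[
B_0=\frac1{\sqrt h}\Big(\frac{\sqrt d}{\mu_1}\Pi w-\bar m\beta_0
-\sum_{i=1}^n(m_i-\bar m)\beta_i\Big).
\]
Property (iii) is clear. By \eqref{eq:gram}, $\|B_0\|^2\le C(dD+dn)/h\le CN$. By
\eqref{eq:F} and \eqref{eq:bumps},
\[
\|f_{B_0}-F\|_{\hat L^2}\le Cn\sqrt{d/h}\;d^{-3K}\le d^{-K}.
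\]
This proves (ii). Finally, let $b=\sum_iv_i\beta_i'$. Then \eqref{eq:bumps} gives
$\hE f_b^2\ge c|v|^2/n$, and \eqref{eq:gram} proves the last assertion.
\end{proof}

\section{Proof of Theorems~\ref{thm:ridge} and~\ref{thm:flow}}\label{app:main}
For ridge and gradient flow, $\Psi$ is convex and decreasing, and
\begin{equation}\label{eq:filter}
\frac1{\ell+\gamma}\le g(\ell)\le\frac1{\max\{\ell,\gamma\}} .
\end{equation}
The upper bound in \eqref{eq:filter} also holds for the cutoff.

\subsection{Lower Bounds}
\begin{lemma}[Tangent directions]\label{lem:tan}
Consider ridge or gradient flow with admissible $(p,\gamma)$. If $p\ge n$, then
\[
\E[\hat f\cdot\Pi z]\ge\frac{cD^2}{D+nu}.
\]
For every $p$, we have $\cX_\parallel\ge c\min\{1,r^2/u^2\}-Ch\psi_D^2$.
\end{lemma}
\begin{proof}
If $p<n$, then $u\ge d/(nh)$. So $r^2/u^2\le h\psi_D^2$, and there is nothing to
prove. If $p\ge n$, the second claim follows from the first and \eqref{eq:par}. We
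prove the first.

\textbf{(i) The trial readout at width $p$.} Regard the polynomial $B_0$ as an
element of $\cH^d$. We claim that
\begin{equation}\label{eq:mc}
\|B_0\|^2\le CN,\qquad
\hE|f_{B_0}-F|^2\le C\Big(\frac Np+d^{-K}\Big)\le CN\bar\gamma,\qquad
\ip{B_0}V\ge\frac D2 .
\end{equation}
For $p=\infty$ this follows from Lemma~\ref{lem:bump}, which gives
$\ip{B_0}V=\hE[f_{B_0}\cdot\Pi z]\ge D-C\sqrt D$.

For finite $p$, the quantities $\|B_0\|^2$, $f_{B_0}$ and $\ip{B_0}V$ are averages
of $p$ independent terms, whose means are the values at $p=\infty$. Let $\E_w$
denote expectation over $w\sim\mathcal N(0,I_d)$. Hypercontractivity gives
$\E_w|B_0|^4\le CN^2$. By Cauchy--Schwarz, the variance of $f_{B_0}$ in $\hat L^2$
is at most $CN/p$. The variance of $\ip{B_0}V$ is at most
\[
\frac{Ch}{pd}\,\E_w\big[|B_0(w)|^2|\Pi w|^2\big]\le\frac{ChND}{pd}
=\frac{CnD}p\le CD .
\]
Markov's and Chebyshev's inequalities prove \eqref{eq:mc}.

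\textbf{(ii) Correlation on the training set.} Let
$\Gamma=\ip{\Pi\hat B}V=\ip{\Pi V}{g(U)\Pi V}$. By \eqref{eq:filter},
Cauchy--Schwarz and \eqref{eq:mc},
\begin{equation}\label{eq:gain}
\Gamma\ge\frac{\ip{B_0}V^2}{\hE|f_{B_0}|^2+\gamma\|B_0\|^2}
\ge\frac{cD^2}{D+N\bar\gamma}.
\end{equation}

\textbf{(iii) Norm of the estimator.} We have
$\|g(U)\|_{\rm op}\le Ch^{-3/2}/\bar\gamma$. If $\gamma\ge1/p$, this follows from
\eqref{eq:filter}. Otherwise admissibility forces $p\le2d^K$, and it follows from
Lemma~\ref{lem:width}. In particular,
\[
\|\Pi\hat B\|^2\le Ch^{-3/2}\,\Gamma/\bar\gamma .
\]
For small $\bar\gamma$ we need a second bound. Lemma~\ref{lem:bump}(i) gives
\[
\Pi V=\Phi^*F=UB_0+\Phi^*(F-f_{B_0}).
\]
Since $\ell g(\ell)\le1$, we have
$\|g(U)\Phi^*\|_{\rm op}^2\le\|g(U)\|_{\rm op}$. Hence \eqref{eq:mc} yields
\[
\|\Pi\hat B\|^2\le2\|B_0\|^2+2\|g(U)\|_{\rm op}\,\hE|F-f_{B_0}|^2\le Ch^{-3/2}N .
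\]
Use the first bound if $N\bar\gamma\ge D$, and the second otherwise. In both
cases, \eqref{eq:gain} gives
\[
\|\Pi\hat B\|^2\le Ch^{-3/2}N\Gamma^2/D^2 .
\]

\textbf{(iv) Correlation on fresh data.} By \eqref{eq:V} and $h\ge cD^{-1/2}$,
\[
\ip{\Pi\hat B}\Delta^2\le\frac{C\Gamma^2}{h^{3/2}D}\le CD^{-1/4}\Gamma^2 .
\]
Therefore $\E[\hat f\cdot\Pi z]=\Gamma-\ip{\Pi\hat B}\Delta\ge\Gamma/2$ for large
$d$. Now apply \eqref{eq:gain} and $N\bar\gamma=nu$.
\end{proof}

\begin{lemma}[Normal directions]\label{lem:nor}
Consider ridge or gradient flow with admissible $(p,\gamma)$. If $\gamma<1/p$,
then $\cX_\perp\ge c\min\{1,u\}$. If $\gamma\ge1/p$, there is
$\theta\ge\Psi(C_1/u)$, with $C_1$ a constant, such that
\[
\sqrt{2\cX_\perp}\ge\theta-C\sqrt{\theta'/(nu)} .
\]
Here $\theta'=\theta$ for ridge, and $\theta'=1$ for gradient flow.
\end{lemma}
\begin{proof}
Let $d'=d-D\ge d/2$ and $\kappa=\ip{\Pi^\perp\hat B}{\tilde V}/d'$. Then
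$\E[(z-\hat f)\cdot\Pi^\perp z]=d'(1-\kappa)$. By Cauchy--Schwarz,
$2\cX_\perp\ge(1-\kappa)^2$.

Suppose that $\gamma<1/p$. Then $p\le2d^K$, and Lemma~\ref{lem:width} and
\eqref{eq:V} give
\[
\cX_\perp\ge\frac c{pd}\|\Pi^\perp\hat B\|^2
\ge\frac c{pd}\,\frac{d'^2\kappa^2}{\|\tilde V\|^2}\ge cu\kappa^2 .
\]
One of $|\kappa|$ and $|1-\kappa|$ is at least $1/2$. This proves the first claim.

Suppose now that $\gamma\ge1/p$, so that $\gamma\ge\bar\gamma/2$. Let $\nu$ be the
spectral measure of $\Phi\Phi^*$ at the unit vector $z_e$, averaged over an
orthonormal basis of normal vectors $e$. It is a probability measure with mean
$\|\Pi^\perp V\|^2/d'\le Ch/d$. By Jensen's inequality,
\[
\theta:=1-\frac{\ip{\Pi^\perp\hat B}V}{d'}
=\int\Psi(\ell/\gamma)\,\nu(d\ell)\ge\Psi(C_1/u).
\]
Also $\gamma\|\Pi^\perp\hat B\|^2/d'=\int\gamma\ell g(\ell)^2\,\nu(d\ell)\le\theta'$.
By \eqref{eq:V},
\[
|1-\kappa-\theta|=|\ip{\Pi^\perp\hat B}\Delta|/d'\le C\sqrt{\theta'/(nu)} .
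\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}(a)]
If $u\le\sqrt r$, apply Lemma~\ref{lem:tan}. Suppose that $u>\sqrt r$. If
$\gamma<1/p$, Lemma~\ref{lem:nor} gives $\cX_\perp\ge c\sqrt r\ge cr$. Otherwise
$\theta\ge c\sqrt r$, and $nu\theta\ge cnr\ge cD$. For large $d$, the same lemma
gives $\sqrt{2\cX_\perp}\ge\theta/2\ge c\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}(a)]
If $u\le4C_1/L$, apply Lemma~\ref{lem:tan} and note that $rL\le1$. Suppose that
$u>4C_1/L$. If $\gamma<1/p$, then $\cX_\perp\ge c/L\ge cr^2L^2$. Otherwise, since
$r\ge1/n$,
\[
\theta\ge(r/e)^{1/4}\ge cn^{-1/4},\qquad
(nu)^{-1/2}\le C\sqrt{\log(en)/n}.
\]
For large $d$, Lemma~\ref{lem:nor} gives $\cX_\perp\ge c\sqrt r\ge cr^2L^2$.
\end{proof}

\subsection{Upper Bounds}\label{app:upper}
We first take $p=\infty$. The next lemma is a variant of the small-ball method
\citep{km}.

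\begin{lemma}\label{lem:transfer}
For all $b\in\cH$, we have $\E f_b^2\le C(\hE f_b^2+\|b\|^2/n)$.
\end{lemma}
\begin{proof}
Let $S=\sup_{\|b\|\le1}(\E|f_b|-\hE|f_b|)\ge0$. By Jensen's inequality, its mean
can only increase if cloud $i$ is replaced by a single draw $y_i$ from it. Given
$M$, these draws are i.i.d.\ with law $P_t$. Symmetrization and contraction
\citep{lt} bound the mean by twice the mean of
$\|\frac1n\sum_i\varepsilon_i\phi(y_i)\|$, where the $\varepsilon_i$ are
independent signs. This is at most $C/\sqrt n$. Markov's inequality gives
$S\le C/\sqrt n$.

Let $P_b$ be the projection of $f_b$, in $L^2(P_t)$, onto the polynomials of degree
less than $k$. Put $\sigma_w=|\Sigma^{1/2}w|/\sqrt d$, and let $\rho_{ww'}$ be the
cosine of the angle between $\Sigma^{1/2}w$ and $\Sigma^{1/2}w'$. Mehler's formula,
Cauchy--Schwarz and \eqref{eq:geom} give
\[
\E(f_b-P_b)^2
=\E_{w,w'}\Big[b(w)b(w')\sigma_w\sigma_{w'}\sum_{j\ge k}\mu_j^2\rho_{ww'}^j\Big]
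\le CD^{-k/3}\|b\|^2\le\frac{\|b\|^2}n .
\]
Hypercontractivity gives $(\E P_b^2)^{1/2}\le C\E|P_b|$. Therefore
\[
(\E f_b^2)^{1/2}\le C\Big(\E|f_b|+\frac{\|b\|}{\sqrt n}\Big)
\le C\Big(\hE|f_b|+\frac{\|b\|}{\sqrt n}\Big).\qedhere
\]
\end{proof}

\paragraph{Tangent directions.}
For every $B$, \eqref{eq:fstar} and Lemma~\ref{lem:transfer} give
\[
\ip B{\Pi\tilde V}=\E[f_B\cdot\Pi f^*]
\le C\sqrt{hD^2/d}\;\|(U+1/n)^{1/2}B\| .
\]
By duality, $\|(U+1/n)^{-1/2}\Pi\tilde V\|^2\le ChD^2/d$. The same bound holds for
$V$, because $n\|\Pi\Delta\|^2\le ChD/d$. Apply Lemma~\ref{lem:transfer} once
more. For any bounded function $q$, and for $B=q(U)\Pi V$ or $B=q(U)\Pi\tilde V$,
we obtain
\begin{equation}\label{eq:q}
\frac1d\E|f_B|^2\le Ch\psi_D^2\,\sup_{\ell\ge0}\,(\ell+1/n)^2q(\ell)^2 .
\end{equation}
Take $q=g$ and use \eqref{eq:par}. If $n\sqrt h\ge D$, then
\begin{equation}\label{eq:uppar}
\cX_\parallel\le Ch\psi_D^2\Big(1+\frac1{n\gamma}\Big)^2
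\le C\Big(h\psi_D^2+\frac{r^2}{u^2}\Big).
\end{equation}

\paragraph{Normal directions.}
The readout $B^{\rm id}=\tilde V/\ell_*$ represents $y/\sqrt h$. For a unit normal
vector $e$, the readout $B^{\rm id}_e$ therefore represents $z_e$. It follows that
\[
V_e=UB_e^{\rm id},\qquad (U-\ell_*)B_e^{\rm id}=\Delta_e,\qquad
\|B^{\rm id}_e\|^2=1/\ell_* .
\]
The error $z_e-\hat f_e$ is represented by $b=\Psi(U/\gamma)B_e^{\rm id}$.
Splitting the spectrum of $U$ at $\ell_*/2$ gives
\[
\|b\|^2\le\frac{\Psi(\ell_*/2\gamma)^2}{\ell_*}+\frac{4\|\Delta_e\|^2}{\ell_*^2}.
\]
The reflection along $e$ preserves every cloud, so it commutes with $U$. Hence $b$
is odd under this reflection, and $f_b$ is odd in $z_e$. Moreover,
$|\nabla f_b|\le C\|b\|/\sqrt d$ by Cauchy--Schwarz in each direction. The
Poincar\'e inequality in the variable $z_e$ gives $\E f_b^2\le C\ell_*\|b\|^2$. Sum
over a basis of normal vectors and use \eqref{eq:V}. For all three estimators,
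\begin{equation}\label{eq:upnor}
\cX_\perp\le C\Big(\Psi\Big(\frac{\ell_*}{2\gamma}\Big)^2+\frac1n\Big).
\end{equation}

For ridge with $u=\sqrt r$, the bounds \eqref{eq:uppar} and \eqref{eq:upnor} sum to
at most $C(r+h\psi_D^2)$, since $1/n\le r$. For gradient flow with
$\gamma=\ell_*/(2L)$, they sum to at most $C(r^2L^2+h\psi_D^2+1/n)$. This proves
part (b) of both theorems for $p=\infty$.

\paragraph{Finite width.}
We have $\hat f_e=\mathcal K'g(\mathcal K)z_e$, where
$\mathcal K:\hat L^2\to\hat L^2$ and $\mathcal K':\hat L^2\to L^2(P_t)$ are the
integral operators with kernel $\ip{\phi(y)}{\phi(y')}$. At width $p$, this kernel
is an average of $p$ independent terms. By Markov's inequality, both operators are
within $C/\sqrt p$ of their infinite-width versions in Hilbert--Schmidt norm. The
latter have norm at most $C$.

For compact self-adjoint $X$ and $Y$, expansion in the two eigenbases gives
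\[
\|g(X)-g(Y)\|_{\rm HS}\le\operatorname{Lip}(g)\,\|X-Y\|_{\rm HS}.
\]
Our three filters satisfy $g\le1/\gamma$ and $\operatorname{Lip}(g)\le C/\gamma^2$.
The values of $\gamma$ prescribed in Theorems~\ref{thm:ridge}--\ref{thm:cut} lie in
$[cd^{-(K+3)/2},C]$. So the predictors $\hat f_e$ at widths $p$ and $\infty$ differ
in squared $L^2(P_t)$ norm by at most $Cd^{2K+6}/p$. For $p\ge d^{3K+6}$ this is at
most $C/n$, which is absorbed in the stated bounds. \qed

\section{Other Proofs}
\subsection{Proof of Theorem~\ref{thm:cut}}
By the last paragraph, we may take $p=\infty$. Here $\gamma=\ell_*/4$, so
\eqref{eq:upnor} gives $\cX_\perp\le C/n$.

Let $\cH_0$ consist of the readouts that are invariant under
$w\mapsto\Pi w-\Pi^\perp w$. This space is preserved by $U$ and contains the
coordinates of $\Pi V$. The tangent error is controlled by a gap in the spectrum
on $\cH_0$.

\begin{lemma}\label{lem:gap}
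If $\min\{n,d\}\ge C_0D$, the restriction of $U$ to $\cH_0$ has at most $C$
eigenvalues, counted with multiplicity, in the possibly empty interval
$[\ell_*/4,\,c/n)$.
\end{lemma}
\begin{proof}
By the last assertion of Lemma~\ref{lem:bump}, at least $n$ eigenvalues are at
least $c/n$. By the min--max principle, it suffices to find a subspace of $\cH_0$,
of codimension at most $n+C$, on which $\hE f_b^2\le\ell_*\|b\|^2/5$.

First impose the $n$ conditions $\E_if_b=0$. Put
\[
\vartheta=\E_w[b(w)w],\qquad Tb(y)=\E_w[b(w)\,w\sgn(w\cdot y)] .
\]
Then $\sqrt d\,\nabla f_b=\mu_1\vartheta+\bar\mu Tb$, and
$|\vartheta|,|Tb(y)|\le\|b\|$. The Poincar\'e inequality on each cloud gives
\begin{equation}\label{eq:poin}
\hE f_b^2\le\frac{2h}d\big(\mu_1^2|\vartheta|^2+\bar\mu^2\hE|Tb|^2\big)
\le\frac{Ch}d\|b\|^2 .
\end{equation}

The odd part of $f_b$ is $\mu_1\vartheta\cdot y/\sqrt d$, and $\vartheta$ is
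tangent because $b\in\cH_0$. Thus $\E f_b^2\ge c|\vartheta|^2/D$.
Lemma~\ref{lem:transfer} and \eqref{eq:poin} now give
\[
|\vartheta|^2\le CD(h/d+1/n)\|b\|^2\le(C/C_0)\|b\|^2 .
\]

Next, view $T$ as an operator from $\cH$ to $(\hat L^2)^d$. Let $\rho$ be the
cosine of the angle between $y$ and $y'$. The matrix-valued kernel of $TT^*$ is
\[
\E_w[ww^T\sgn(w\cdot y)\sgn(w\cdot y')]
=\tfrac2\pi\arcsin(\rho)\,I_d+R(y,y').
\]
The symmetric matrix $R(y,y')$ vanishes on the orthogonal complement of
$\{y,y'\}$ and has norm at most $2$. So it defines an operator of squared
Hilbert--Schmidt norm at most $8$. The first term defines an operator of norm at
most $(\hE\hE\rho^2)^{1/2}=o(1)$, because distinct clouds are nearly orthogonal.
Hence, for fixed $\epsilon>0$ and large $d$, at most $32/\epsilon^2$ eigenvalues of
$TT^*$ exceed $\epsilon$. Imposing that many further conditions on $b$ ensures
$\hE|Tb|^2\le\epsilon\|b\|^2$.

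Substitute both estimates into the first inequality of \eqref{eq:poin}. Taking
$\epsilon$ small and $C_0$ large completes the proof.
\end{proof}

Write $\Pi\hat B=B_1+B_2$, where $B_1$ comes from the eigenvalues $\ell\ge c/n$.
For these, $(\ell+1/n)g(\ell)\le C$. So \eqref{eq:q} gives
$\frac1d\E|f_{B_1}|^2\le Ch\psi_D^2$.

The filter vanishes below $\ell_*/4$. Hence $B_2$ involves only the at most $C$
eigenvalues counted in Lemma~\ref{lem:gap}. For a unit eigenvector $v$ with
eigenvalue $\ell$, Bessel's inequality gives
$|\hE[f_v\Pi z]|^2\le\hE f_v^2=\ell$. By Lemma~\ref{lem:transfer},
\[
\E|f_{B_2}|^2\le C\sum_{\ell\in[\ell_*/4,\,c/n)}(\ell+1/n)\,g(\ell)^2\,\ell
\le\frac C{n\ell_*}\le\frac{Cd}{nh}.
\]
The theorem follows from \eqref{eq:par}. \qed

\subsection{Proof of Theorem~\ref{thm:skip}}
Let $\hat f^\tau$ be the trained predictor. Since $B^{\rm id}=\tilde V/\ell_*$
represents $y/\sqrt h$,
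\[
\hat f^\tau=\hat f^0+\tau f_{\Psi(U/\gamma)B^{\rm id}} .
\]
By the description of the normal error in Appendix~\ref{app:upper}, the skip
connection multiplies $\cX_\perp$ by $(1-\tau)^2$. It adds $\tau S$ to
$\E[\hat f\cdot\Pi z]$, where
\[
S=\ip{\Pi\tilde V}{\Psi(U/\gamma)\Pi\tilde V}/\ell_*\ge0 .
\]
So Lemma~\ref{lem:tan} remains valid, and the second claim of (a) follows. The
first claim also follows if $\tau\le1/2$, or if $u\le C_2$ for any fixed constant
$C_2$.

Suppose that $\tau>1/2$ and $u>C_2$. Let $P_\gamma$ be the spectral projection of
$U$ onto $[0,\gamma]$. Lemma~\ref{lem:bump} gives $\ip{B_0}{\Pi\tilde V}=D$ and
$\|U^{1/2}B_0\|^2\le CD$. Also $\|\Pi\tilde V\|^2=\ell_*D$. Hence
\[
D\le\|B_0\|\,\|P_\gamma\Pi\tilde V\|
+\frac{\|U^{1/2}B_0\|\,\|\Pi\tilde V\|}{\sqrt\gamma}
\le C\sqrt N\,\|P_\gamma\Pi\tilde V\|+\frac{CD}{\sqrt u}.
\]
For $C_2$ large, this gives $\|P_\gamma\Pi\tilde V\|^2\ge cD^2/N$. Since
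$\Psi\ge1/e$ on $[0,1]$, we get $S\ge cD^2/n$. Now \eqref{eq:par} yields
$\cX_\parallel\ge cr^2-Ch\psi_D^2$, which proves (a).

In (b), $\cX_\perp=0$ and $u=1$. The added tangent readout is
$\mu_1^{-2}(U+\gamma)^{-1}\Pi\tilde V$. Apply \eqref{eq:q} to it and to
$\Pi\hat f^0$. Together with \eqref{eq:par}, this gives
$\cX_\parallel\le C(h\psi_D^2+r^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:gen}}
A non-affine Lipschitz function is not a polynomial. So we can choose $k\ge9K^2$,
not necessarily even, with $\mu_k\ne0$. The functions
$\mu_j(s)=\E[\varrho(sZ)H_j(Z)]$ are Lipschitz in $s$.

The bounds \eqref{eq:V} use only that $\varrho'$ is bounded. The first bound of
Lemma~\ref{lem:width} still holds, because its coefficients become
$\mu_k(|\Sigma^{1/2}w_j|/\sqrt d)=\mu_k+o(1)$. Thus Lemma~\ref{lem:nor} is
unchanged, and it remains to prove Lemma~\ref{lem:tan}.

Let $\chi(s)=\mu_1(s)/(s\mu_1)$. This function is bounded, is Lipschitz near $1$,
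and has $\chi(1)=1$. Put $s_i^2=|m_i|^2/d+h=1+o(1)$. Define bounded numbers
$\kappa_i$ by $\kappa_i\mu_k(s_i)\rho_i^k=\chi(s_i)$, with $\rho_i$ as in
Lemma~\ref{lem:bump}. Take
\[
B_0(w)=\frac1{\sqrt h}\Big(\frac{\sqrt d}{\mu_1}\Pi w
-\sum_i\kappa_iH_k(w\cdot\omega_i)\,m_i\Big).
\]
At infinite width, $\|B_0\|^2\le CN$ as before. Write $s=|y|/\sqrt d$ and
$\omega=y/|y|$. On cloud $i$, Mehler's formula gives
\[
f_{B_0}=\chi(s)\Pi z
+\big[\chi(s)-\kappa_i\mu_k(s)(\omega_i\cdot\omega)^k\big]\frac{m_i}{\sqrt h}
-\sum_{j\ne i}\kappa_j\mu_k(s)(\omega_j\cdot\omega)^k\frac{m_j}{\sqrt h}.
\]
The bracket vanishes at $(s,\omega_i\cdot\omega)=(s_i,\rho_i)$, and these two
variables fluctuate by $O(\sqrt{h/d})$ in $L^4$. So the second term has $L^2$ norm
$O(1)$. The third has norm at most $Cn\sqrt{d/h}\,D^{-k/3}=o(1)$. Hence
$\hE|f_{B_0}-\Pi z|^2=o(D)$.

At width $p\ge n$, the variance bounds in step (i) of Lemma~\ref{lem:tan} give
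\[
\|B_0\|^2\le CN,\qquad \hE|f_{B_0}|^2\le C(D+N/p),\qquad \ip{B_0}V\ge D/2 .
\]
So \eqref{eq:gain} holds. In place of step (iii), use
$\|\Pi\hat B\|^2\le\Gamma/\gamma$. By \eqref{eq:V} and \eqref{eq:gain},
\[
\ip{\Pi\hat B}\Delta^2\le\frac{C\Gamma D}{\gamma N}
\le C\Gamma^2\Big(\frac1{\gamma N}+\frac{\bar\gamma}{\gamma D}\Big)
\le\frac{\Gamma^2}4 .
\]
The last inequality is the hypothesis on $\gamma$, for $C_0$ and $d$ large. Thus
$\E[\hat f\cdot\Pi z]\ge\Gamma/2$, and Lemma~\ref{lem:tan} follows. \qed

\end{document}
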